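# Optimal Robust Incentives for Congestion Management: Fixed-Budget Rebate *versus* All Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A provider can pay at most $R$ to persuade $n$ risk-neutral users to reduce their peak-time demand. It knows only a bound on their expected marginal costs, and it does not know what they know. We ask which voluntary mechanism minimizes worst-case expected congestion. Consider a processor-sharing link with $n\ge2$ users of equal maximum demand, whose capacity equals their total maximum demand. We prove that the fixed-budget rebate, which splits $R$ in proportion to demand reductions, is exactly optimal among all mechanisms. The result extends to networks of such links and to several peak periods. For every continuous, convex, nonincreasing congestion function of bounded reductions, we compute the optimal guarantee when individual payments may be negative: it is the concavified average of congestion over a simplex. At a single bottleneck without caps on reductions, an explicit proportional rebate attains this value, and the fixed-budget rebate matches it with a budget larger by the factor $n^2/(n^2-1)$. Finally, on the processor-sharing link, with a known delay cost and convex shifting costs of known mean, the fixed-budget rebate also maximizes worst-case welfare.

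## I. Introduction

A provider that rewards users for leaving the peak period must set the reward without knowing how costly it is for them to leave. Loiseau, Schwartz, Musacchio, Amin and Sastry [1] proposed to fix the total reward and to share it in proportion to demand reductions, for instance by a lottery. They compared this *fixed-budget rebate* with time-of-day pricing. Under a condition on the curvature of the congestion cost, the rebate loses less welfare when shifting costs are slightly misestimated.

That comparison involves one competitor and small errors. It also assumes that users correctly anticipate the aggregate demand which the provider has failed to predict. The underlying design question remains: *what is the most robust way to spend a given budget on decongestion?*

We answer this question for a provider who knows only a bound $S$ on the expected sum of the users' marginal costs. Costs may fluctuate by any amount and be correlated in any way. Users may have any information about them. The provider may use any mechanism that respects the budget and lets users opt out, including auctions, menus and bets between users. Our results are the following.

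1. Suppose that $n\ge2$ users with maximum demand $d$ share a processor-sharing link of capacity $nd$. This is the running example of [1]. The smallest expected queue length that any mechanism can guarantee is
$$\frac{n}{n-1}\cdot\frac{Sd}{R}.$$
The fixed-budget rebate guarantees it, without knowing $S$. One such rebate per link and period is optimal in networks. If users load a link unequally and reductions are uncapped, a new handicapped lottery is optimal (Theorem 1).

2. For any finite, continuous, convex, nonincreasing congestion function of bounded reductions, the optimal guarantee has a closed form. Attaining it may involve negative payments (Theorem 2). For a single bottleneck with uncapped reductions, an explicit nonnegative rebate attains it (Theorem 3).

3. At a single bottleneck with uncapped reductions, the fixed-budget rebate with budget $Rn^2/(n^2-1)$ guarantees as much as the best mechanism with budget $R$. This holds for all convex congestion functions at once, and the factor is sharp. Caps add an explicit correction (Corollary 1).

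4. In the setting of item 1, suppose that the delay cost is known and that shifting costs are convex with known mean. Then the fixed-budget rebate, with the budget computed in [1], maximizes worst-case welfare (Theorem 4).

Sec. II reviews related work and Sec. III describes the model. Sec. IV states the results and Sec. V concludes. All proofs are in the Appendices.

## II. Related work

The fixed-budget rebate is Tullock's lottery contest [2], which Morgan [3] applied to public goods. Its comparison with a fixed price in [1] is in the tradition of Weitzman [4]. When delay costs are known and transfers are unlimited, marginal-cost pricing needs no demand information [5]. Ferguson, Brown and Marden [6] compare bounded subsidies with bounded tolls. Kang [7] finds the worst-case optimal price schedule when the distribution of preferences is known but their relation to externalities is not.

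Optimal contests have been characterized for a designer who knows the contestants' preferences [8] or their distribution [9]. In [8], a nested Tullock contest attains the optimum. Budget-feasible mechanism design [10], [11] dispenses with priors and studies approximation ratios for sellers who know their own costs. In that spirit, Anagnostides et al. [12] show that a marginal-contribution rule has the best large-market price of anarchy, namely 2, among deterministic cost-oblivious rules with binary participation. Our criterion is different. It yields exact optimality for each $n$, against mechanisms that may also elicit costs and beliefs.

The closest work is on informationally robust mechanism design [13], and especially that of Brooks and Du. They derive proportional auctions for common values [14] and for known expected values [15], [16], as well as proportional cost sharing for public goods [17]. We take from them both the optimality criterion and the general method [18]: bound a mechanism through upward deviations in actions, and bound an environment through downward misreports of signals. Their work also links payments to divergence equations.

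The explicit solutions in [14]–[17] have objectives that are linear in the outcome. Here the objective is an arbitrary convex function, the prize is a fixed sum of money, and the uncertainty concerns the cost of competing for it. To our knowledge, the value formula, the mechanisms (5) and (6), and the exact optimality of the Tullock lottery under this criterion are new.

## III. Model

### A. User utility

User $i\in\{1,\dots,n\}$ reduces his peak-time demand by $x_i\in X=[0,d]$. We also allow $d=\infty$, meaning $X=[0,\infty)$ and $1/d=0$. This *uncapped* case idealizes a situation where reductions are small compared with demand. We write $G=\sum_i x_i$ and $D=nd$. The all-ones vector is $\mathbf 1$ and the $i$-th unit vector is $e_i$.

In state $\omega$, a user who is paid $q_i$ has utility $v_i(x,\omega)+q_i$. We assume:

**(A1)** $v_i(\cdot,\omega)$ is real-valued and continuous. If $d=\infty$, then $v_i(x,\omega)-v_i(0,x_{-i},\omega)\to-\infty$ as $x_i\to\infty$, uniformly in $x_{-i}$.

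**(A2)** There is $\theta_i(\omega)\ge0$ such that $v_i(y,x_{-i},\omega)\ge v_i(x,\omega)-\theta_i(\omega)(y-x_i)$ whenever $y\ge x_i$.

**(A3)** $\mathbb E\sum_i\theta_i\le S$, where $S>0$.

Up to a constant, the utility in [1] is $-(d-x_i)L(G)-c_i(x_i)$, where the delay cost $L\ge0$ decreases in $G$ and $c_i$ is the cost of shifting. It satisfies (A2) with $\theta_i$ any nonnegative bound on $c_i'$. A delay cost that is infinite at $G=0$ is treated in Sec. IV-E.

### B. User information

An *environment* consists of a finite probability space of states, utilities satisfying (A1)–(A3), and a signal for each user, which is a function of the state. Users know the environment and observe their own signals. They need not know their own costs exactly. The provider knows only $S$.

### C. Congestion

Congestion is measured by a function $K:X^n\to(-\infty,+\infty]$. It is convex, continuous, nonincreasing in each coordinate, and finite when all $x_i>0$. If $d<\infty$, we extend it to $\mathbb R_+^n$ by truncating each coordinate at $d$. The extension has the same properties.

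**Example 1 (Internet access point).** In Example 1 of [1], a processor-sharing link has peak-time capacity equal to $D$. Its load is $\rho=1-G/D$, so the mean queue length is
$$K(x)=\frac{\rho}{1-\rho}=\frac DG-1 .$$

**Example 2 (Network).** There are finitely many resources $j$, such as link–period pairs. A unit of user $i$'s demand puts a load $\sigma_{ij}\ge0$ on resource $j$. Each resource has $n_j\ge2$ users with $\sigma_{ij}>0$. Put $G_j=\sum_i\sigma_{ij}x_i$ and $D_j=d\sum_i\sigma_{ij}$. For weights $w_j>0$, let
$$K(x)=\sum_j w_j\Big(\frac1{G_j}-\frac1{D_j}\Big).\tag{1}$$
For $d<\infty$ and $w_j=D_j$, this is the total mean queue length at processor-sharing resources of capacities $D_j$.

### D. Incentive mechanisms

A *mechanism with budget $R>0$* gives each user a set of messages. It maps each message profile to a possibly random outcome $(x,q)\in X^n\times\mathbb R^n$ with $\sum_i q_i\le R$. Each user has an opt-out message that ensures $x_i=0$ and $q_i\ge0$.

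An *equilibrium* is a Bayesian Nash equilibrium in mixed strategies with integrable outcomes. The *guarantee* of a mechanism is the supremum of $\mathbb E K(x)$ over all environments and all equilibria. We set it to $+\infty$ if some environment has no equilibrium. A mechanism is *optimal* if no mechanism with the same budget has a smaller guarantee.

A *rebate* is a mechanism in which users simply choose their reductions and receive $q_i(x)\ge0$. The two mechanisms of [1] are
$$q_i=R\,x_i/G\quad\text{[fixed-budget rebate]},\qquad q_i=r\,x_i\quad\text{[time-of-day pricing]},$$
with $0/0=0$. The subscription fee that finances them is sunk, and we omit it.

Fix $\tau>0$ and a map $\varphi:X\to X$ with $y\le\varphi(y)\le y+\tau$. In an equilibrium of a rebate, no user gains by always playing $\varphi(x_i)$ in place of $x_i$. By (A2) and (A3),
$$\mathbb E\sum_i\frac{q_i(\varphi(x_i),x_{-i})-q_i(x)}{\tau}\le S.\tag{2}$$
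This is the only equilibrium property that our congestion guarantees use.

## IV. Analysis

### A. A lower bound for all mechanisms

Let $Y$ be uniform on the simplex $\{y\in\mathbb R_+^n:\sum_i y_i\le1\}$. Define
$$\bar K(b)=\mathbb E K(bY),\qquad F(s)=\bar K(nR/s).$$
Let $V$ be the least concave majorant of $F$ on $(0,\infty)$:
$$V(S)=\sup\Big\{\sum_\alpha p_\alpha F(s_\alpha):\ \sum_\alpha p_\alpha s_\alpha=S\Big\},\tag{3}$$
where the supremum is over finite probability distributions on $(0,\infty)$.

The function $V$ is nondecreasing, and it is either identically $+\infty$ or finite and continuous. In the second case it has a supporting line at $S$. That is, there are $\gamma\in\mathbb R$ and $\lambda\ge0$ with
$$V(S)=\gamma+\lambda S,\qquad \bar K(b)\le\gamma+\lambda\,\frac{nR}{b}\quad\text{for all }b>0.\tag{4}$$

**Proposition 1.** *For every $z<V(S)$, there is an environment with utilities $v_i=-\theta_ix_i$ in which every equilibrium of every mechanism with budget $R$ satisfies $\mathbb EK(x)\ge z$.*

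The environment does not depend on the mechanism. The bound therefore applies even to a provider who knows the environment and selects the equilibrium.

To interpret it, suppose that every unit cost were known to be $S/n$. The provider could then buy any feasible point of the simplex $\{\sum_ix_i\le nR/S\}$, and would obtain the *minimum* of $K$ there. Private information replaces that minimum by the *average*. Publicly observed cost fluctuations then produce the concave majorant.

### B. Optimality of the fixed-budget rebate

For Example 2, define
$$P_j(t)=\prod_i\frac1{1+t\sigma_{ij}},\qquad Z_j=\int_0^\infty P_j(t)\,dt,\qquad \Lambda=\sum_jw_jZ_j .$$
Each $Z_j$ is finite because $n_j\ge2$.

The *handicapped lottery* assigns the prize $R_j=Rw_jZ_j/\Lambda$ to resource $j$. After the users have acted, the provider draws $t$ with density $P_j/Z_j$ and gives user $i$
$$\frac{\sigma_{ij}\,x_i}{1+t\sigma_{ij}}\quad\text{tickets for this prize.}\tag{5}$$
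The prize is raffled among the tickets, and is withheld if there are none.

Call the loads *equal* if, on each resource, all positive $\sigma_{ij}$ coincide. Routes may still be arbitrary. In this case $t$ has no effect, and (5) is the fixed-budget rebate run separately on each resource.

**Theorem 1.** *Let $K$ be given by (1).*

*(i) No mechanism with budget $R$ has a guarantee below $S\Lambda/R$.*

*(ii) The guarantee of the handicapped lottery is at most*
$$\frac{S\Lambda}R+\sum_jw_j\Big(\frac{Z_j(1-1/n_j)}{d}-\frac1{D_j}\Big).$$
*The sum vanishes if the loads are equal or if $d=\infty$. In both cases the lottery is optimal for every $S$.*

*(iii) Both statements remain true if user $i$ chooses a separate reduction $x_{ij}\in X$ for each resource, with reductions and their increments in (A1)–(A2) measured in the maximum norm.*

In Example 1 we have $w=nd$ and $Z=1/(n-1)$. The fixed-budget rebate is therefore optimal, with guarantee $\frac n{n-1}Sd/R$.

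Part (iii) covers several peak periods with nonseparable preferences. The authors of [1] expected the rebate to remain more robust than time-of-day pricing with several periods. Under our criterion, with congestion (1) and equal loads, no mechanism is more robust.

The reason for exact optimality is an identity. Under the fixed-budget rebate, the users' marginal rewards add up to $(n-1)R/G$, however $G$ is divided among them. This sum is proportional to the processor-sharing delay, and by (2) its expectation is at most $S$ when no cap binds. The handicaps in (5) restore this identity for unequal loads.

### C. General congestion functions

The lower bound is tight far beyond processor sharing.

**Theorem 2.** *Let $d<\infty$ and let $K$ be finite. The infimum of the guarantees of mechanisms with budget $R$ equals $V(S)$. It is approached by mechanisms with finitely many messages, whose individual payments may be negative.*

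This covers any network with fixed routes, arbitrary loads, and finite, continuous, convex, increasing link costs. At a single uncapped bottleneck, neither messages nor negative payments are needed.

**Theorem 3.** *Let $d=\infty$ and $K(x)=k(G)$ with $k$ finite, so that $\bar K(b)=\int_0^1k(bt)\,nt^{n-1}dt$. If $V(S)=k(0)$, doing nothing is optimal. Otherwise $\lambda>0$ in (4), and the rebate*
$$q_i=x_i\,r(G),\qquad r(G)=\frac{(\bar K(G)-\gamma)^+}{n\lambda},\tag{6}$$
*respects the budget and is optimal, with guarantee $V(S)$.*

The optimal unit reward thus follows the *level* of congestion, whereas a Pigovian reward follows its derivative. For the singular function $k=1/G$ and $n\ge2$, formula (6) gives $r(G)=R/G$, in agreement with Theorem 1.

**Example 3 (Total reduction).** Let $k(G)=-G$, the usual objective of contest design. Then $F(s)=-n^2R/((n+1)s)$ is concave. The largest expected reduction that can be guaranteed is therefore $n^2R/((n+1)S)$. It is attained by $r(G)=R(2b-G)^+/b^2$, where $b=nR/S$.

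### D. Comparison of the two incentive mechanisms

The rebate (6) depends on $k$ and $S$. The fixed-budget rebate loses little by ignoring them.

**Corollary 1.** *Let $n\ge2$, $K(x)=k(G)$ and $\beta=R/(Sd)<1$. The fixed-budget rebate with budget*
$$R'=\frac{n^2}{n^2-1}\cdot\frac R{1-\beta}$$
*has a guarantee no larger than that of any mechanism with budget $R$. For $d=\infty$, where $\beta=0$, no smaller factor works for all $k$.*

Here $\beta$ is the fraction of peak demand that the budget would buy at unit cost $S/n$. With 1,000 uncapped users, the extra budget is about one part in a million.

**Proposition 2.** *Let $d<\infty$. Time-of-day pricing with any $r>0$ has guarantee at least $pK(0)+(1-p)K(d\mathbf 1)$, where $p=\min\{1,S/(nr)\}$. In Examples 1 and 2 its guarantee is infinite. For every $K$, if it respects a budget $R\le Sd$, it guarantees only the trivial value $K(0)$.*

### E. Welfare

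We now return to the welfare objective of [1], in Example 1 with $n\ge2$. The delay cost is known to be $\ell/G$ with $\ell>0$, so
$$v_i(x,\omega)=-(d-x_i)\frac\ell G-c_i(x_i,\omega).$$
Each $c_i(\cdot,\omega)$ is convex and Lipschitz. These assumptions replace (A1)–(A3), and signals remain arbitrary. As in [1], transfers cancel and welfare is $W=\sum_iv_i$.

**Theorem 4.** *Let $y\in(0,d)$ and $R=\ell(d-y)/y$.*

*(i) In every environment the fixed-budget rebate has an equilibrium, and every equilibrium satisfies $\mathbb EW(x,\omega)\ge\mathbb EW(y\mathbf 1,\omega)$.*

*(ii) Suppose that the provider knows only the mean cost function $\bar c=\frac1n\sum_i\mathbb Ec_i$, and that $y$ minimizes $\ell(d-y)/y+n\bar c(y)$ on $(0,d]$. Then this rebate maximizes worst-case expected welfare among all mechanisms with any budget.*

By (i), the voluntary rebate is never worse in expectation than forcing every user to reduce by $y$. In (ii), the budget equals $\ell(D-G^*)/G^*$ with $G^*=ny$. This is the budget $R^*$ that [1] derives for a continuum of users and perfect information. It remains worst-case optimal for finitely many users and mean-zero errors of any size.

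## V. Concluding remarks

For a provider who knows only a bound on mean marginal costs, the lottery of [1] is exactly optimal on the link for which it was illustrated. It is also nearly optimal at every convex bottleneck with many users and a small $\beta$.

The results have limits. Proposition 1 uses environments in which users are unsure of their own costs and ignore delay, and a provider able to exclude these might do better. Exact optimality of the fixed-budget rebate is proved for links whose capacity equals the maximum demand. We do not claim that optimal mechanisms are unique. Finally, we leave open the optimal guarantee for general $K$ when every payment must be nonnegative.

## Appendix A: Proof of Proposition 1

For $a\in\mathbb Z_+^n$, write $|a|=\sum_ia_i$ and $\Delta_m=\{a:|a|\le m\}$. The set $\Delta_m$ has $\binom{m+n}n$ points. The *layer* $\{|a|=m\}$ contains a fraction $n/(m+n)$ of them.

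**Construction.** Fix $s>0$, $\varepsilon>0$ and $m\ge1$. The state $a$ is uniform on $\Delta_m$, and user $i$ observes $a_i$. Put
$$\eta=\frac{nR}{(m+n)s},\qquad \hat x(a)=\eta\,(a+\mathbf 1).$$
Let $-g(a)$ be a subgradient of the extended function $K$ at $\hat x(a)$. It exists because $\hat x(a)$ has positive coordinates, and $g(a)\ge0$ by monotonicity.

If $g\not\equiv0$, choose $\kappa>0$ with $\kappa\,\mathbb E[g(a)\cdot(a+\mathbf 1)]=s$. Otherwise let $\kappa=1$. Define $v_i=-\theta_i(a)x_i$, where
$$\theta_i(a)=\varepsilon+\kappa\sum_{t=0}^{m-|a|}g_i(a+te_i).$$
Then (A1) and (A2) hold. In $\sum_a\theta_i(a)$, each term $g_i(a')$ occurs $a_i'+1$ times. Hence $\mathbb E\sum_i\theta_i\le s+n\varepsilon$.

**Incentive constraints.** Take any equilibrium of any mechanism, and let $x(a)$, $q(a)$ be the expected outcome in state $a$. Consider the deviation in which user $i$ opts out if $a_i=0$ and otherwise behaves as if his signal were $a_i-1$. In the second case the outcome has the same law as the equilibrium outcome in state $a-e_i\in\Delta_m$. The deviation is unprofitable, so
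$$\sum_{|a|\le m}\big[q_i(a)-\theta_i(a)x_i(a)\big]\ \ge\sum_{|a|<m}\big[q_i(a)-\theta_i(a+e_i)x_i(a)\big].$$
For $|a|<m$ we have $\theta_i(a)-\theta_i(a+e_i)=\kappa g_i(a)$. For $|a|=m$ we have $\theta_i(a)\ge\kappa g_i(a)$. Therefore
$$\kappa\sum_{|a|\le m}g_i(a)x_i(a)\le\sum_{|a|=m}q_i(a).$$
Summing over $i$ and using the budget gives
$$\kappa\,\mathbb E[g\cdot x]\le \frac{nR}{m+n}=\eta s .$$
By the choice of $\kappa$, this says that $\mathbb E[g\cdot(x-\hat x)]\le0$. The same is trivially true if $g\equiv0$. The subgradient inequality $K(x)\ge K(\hat x)-g\cdot(x-\hat x)$, applied to the realized outcome, now gives
$$\mathbb EK(x)\ge\mathbb EK(\hat x(a)).$$

As $m\to\infty$, the point $(a+\mathbf 1)/(m+n)$ stays in the unit simplex and converges in law to $Y$. Since $K$ is lower semicontinuous and bounded below on bounded sets, $\liminf_m\mathbb EK(\hat x(a))\ge F(s)$.

**Concavification.** Given $z<V(S)$, choose $S'<S$ with $V(S')>z$. Then choose a finite distribution $(p_\alpha,s_\alpha)$ of mean $S'$ with $\sum_\alpha p_\alpha F(s_\alpha)>z$. Draw $\alpha$ with probability $p_\alpha$ and reveal it to all users. Run the construction with $s=s_\alpha$, $\varepsilon=(S-S')/n$ and $m$ large.

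This environment satisfies (A3). Every equilibrium is an equilibrium conditionally on each $\alpha$, so $\mathbb EK(x)\ge z$. ∎

## Appendix B: Proof of Theorem 1

**Part (i).** Let $\xi_1,\dots,\xi_{n+1}$ be independent unit exponentials with sum $\Gamma$, and let $\xi=(\xi_1,\dots,\xi_n)$. Then $\xi/\Gamma$ has the law of $Y$ and is independent of $\Gamma$, and $\mathbb E[1/\Gamma]=1/n$. Thus
$$Z_j=\int_0^\infty\mathbb Ee^{-tG_j(\xi)}dt=\mathbb E\frac1{G_j(\xi)}=\frac1n\,\mathbb E\frac1{G_j(Y)}.$$
Truncation at $d$ can only lower $G_j$. Hence $F(s)\ge s\Lambda/R-\sum_jw_j/D_j$.

Since $V$ is concave and nonnegative, $V(S)\ge(S/s)F(s)$ for $s>S$. Letting $s\to\infty$ gives $V(S)\ge S\Lambda/R$, and Proposition 1 applies.

**Part (ii): the bound.** Fix a resource $j$ and a profile with $G_j>0$. Put
$$\pi_i(t)=\frac{\sigma_{ij}}{1+t\sigma_{ij}},\qquad T(t)=\sum_i\pi_ix_i,\qquad p_i=\frac{\pi_ix_i}T.$$
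Thus $p_i$ is the probability that $i$ wins, given $t$. Since $\pi_i'=-\pi_i^2$ and $P_j'=-P_j\sum_i\pi_i$,
$$P_j\sum_i\frac{\partial p_i}{\partial x_i}=P_j\Big(\frac{\sum_i\pi_i}T-\frac{\sum_i\pi_i^2x_i}{T^2}\Big)=-\frac{d}{dt}\,\frac{P_j}T .$$
At $t=0$, $P_j/T=1/G_j$. As $t\to\infty$, $P_j=O(t^{-2})$ and $tT$ has a positive limit, so $P_j/T\to0$. Also,
$$\sum_ix_i\frac{\partial p_i}{\partial x_i}=\sum_ip_i(1-p_i)\le1-\frac1{n_j}.$$
Together these give
$$\int_0^\infty\frac{P_j(t)}{Z_j}\sum_i\Big(1-\frac{x_i}d\Big)\frac{\partial p_i}{\partial x_i}\,dt\ \ge\ \frac1{Z_jG_j}-\frac{1-1/n_j}d.\tag{7}$$

Apply (2) with $\varphi(y)=y+\tau(1-y/d)$ and $\tau<d$. For each $i$, $j$ and $t$, the difference quotient of $p_i$ is nonnegative. If $G_j>0$, it converges to $(1-x_i/d)\,\partial p_i/\partial x_i$ as $\tau\to0$. If $G_j=0$, it equals $1/\tau$ for every user of $j$. Fatou's lemma and (7) show that $G_j>0$ almost surely and that
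$$\sum_jR_j\Big(\frac1{Z_j}\mathbb E\frac1{G_j}-\frac{1-1/n_j}d\Big)\le S.\tag{8}$$
Multiplying by $\Lambda/R$ gives the stated bound.

If the positive loads on $j$ all equal $\sigma$, then $Z_j=1/(\sigma(n_j-1))$ and $D_j=d\sigma n_j$. The correction term is then zero, as it is when $d=\infty$.

**Part (ii): existence.** We use a standard approximation; compare [20]. By Glicksberg's theorem [19], a game with finitely many players, compact metric action sets and continuous payoffs has a mixed equilibrium. We treat each signal of each user as a player.

If $d<\infty$, let $M=d$. Otherwise use (A1) and $0\le q_i\le R$ to choose $M$ such that every action above $M$ is strictly dominated by $0$. The game restricted to actions in $[\varepsilon,M]$ has an equilibrium. The derivation of (8), with $M$ in place of $d$, applies to it. So $\mathbb E[1/G_j]$ is bounded uniformly in $\varepsilon$.

Take a weak limit of these equilibria as $\varepsilon\to0$. By lower semicontinuity the bound persists, so all $G_j$ are almost surely positive in the limit. Payoffs are bounded, and continuous at such profiles. The equilibrium payoffs therefore converge to the payoffs of the limit profile.

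The payoff from a fixed action $y\in(0,M]$ is continuous in the other users' actions, so $y$ is not a profitable deviation in the limit. Neither is $0$, because it earns no rebate and $v_i$ is continuous. The limit is an equilibrium.

**Part (iii).** For the upper bound, apply $\varphi$ to every coordinate $x_{ij}$. This costs user $i$ at most $\theta_i\tau$, so (8) is unchanged. In the existence argument, approximate a deviation from above by deviations with positive coordinates, and use that rebates are nondecreasing in the user's own reductions.

For the lower bound, take the environment of Proposition 1 with $v_i=-\theta_i\max_jx_{ij}$. Replacing every $x_{ij}$ by $\max_jx_{ij}$ changes no payoff and does not increase $K$. It turns any mechanism into one covered by part (i). ∎

## Appendix C: Proof of Theorem 2

Proposition 1 gives the lower bound. Take $\gamma,\lambda$ from (4). Letting $b\to\infty$ there gives $K(d\mathbf 1)\le\gamma$. If $\lambda=0$, letting $b\to0$ gives $V(S)\ge K(0)$, and the mechanism with $x=q=0$ is optimal. Assume from now on that $\lambda>0$, and fix $\varepsilon>0$.

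**Step 1: a grid.** For an integer $N$, let $\eta=d/N$ and $b_m=\eta(m+1)$. Let $A_m$ be the average of $K(\eta a)$ over $a\in\Delta_m$. We claim that, for $N$ large,
$$A_m\le\bar K(b_m)+\varepsilon\quad\text{for all }m\ge0.\tag{9}$$
Otherwise there is a sequence of violations along which $N\to\infty$ and $b_m\to b\in[0,\infty]$.

- If $b=0$, both $A_m$ and $\bar K(b_m)$ tend to $K(0)$.
- If $0<b<\infty$, both tend to $\bar K(b)$, by convergence of Riemann sums.
- If $b=\infty$, both tend to $K(d\mathbf 1)$. For $A_m$, this is because $\Pr(a_i<N)\le Nn/(m+n)\le nd/b_m$.

Each case is a contradiction. Fix $N$ satisfying (9).

**Step 2: a linear program.** Let $H\ge1$ be an integer and $M=H+2$. User $i$ sends $a_i\in\{0,\dots,M\}$, reduces by $\min\{\eta a_i,d\}$, and receives $q_i(a)$. We require $q_i(a)=0$ when $a_i=0$. Choose $q$ and $z$ to minimize $z$ subject to, for every $a$,
$$K(\eta a)-\frac\lambda\eta\sum_{i:\,a_i<M}\big[q_i(a+e_i)-q_i(a)\big]\le z,\qquad\sum_iq_i(a)\le R.$$
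This finite mechanism has an equilibrium in every environment. The deviation $a_i\mapsto\min\{a_i+1,M\}$ costs at most $\eta\theta_i$. As in (2), every equilibrium therefore has $\mathbb EK\le z+\lambda S$. It remains to bound $z$.

The dual variables are a probability vector $f$ and a vector $\nu\ge0$, both indexed by $a$. They satisfy
$$\nu(a)=f(a-e_i)-f(a)\,\mathbb 1\{a_i<M\}\quad\text{whenever }a_i\ge1.\tag{10}$$
The primal is feasible. So is the dual: take $f$ concentrated at $M\mathbf 1$ and $\nu=0$. Hence both have optimal solutions, with $\nu(0)=0$ and
$$z=\sum_af(a)K(\eta a)-\frac{\lambda R}\eta\sum_a\nu(a).\tag{11}$$

**Step 3: decomposing the dual solution.** If $1\le|a|\le H+1$, then (10) shows that $f$ takes the same value at all predecessors $a-e_i$ of $a$. Any two points of a layer are joined by moves of one unit between coordinates. Hence $f$ equals a constant $\phi_m$ on each layer $m\le H$. For $m<H$, it follows that $\nu$ equals $u_m=\phi_m-\phi_{m+1}\ge0$ on layer $m+1$.

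Define
$$\tilde f=f-\sum_{m<H}u_m\mathbb 1_{\Delta_m},\qquad\tilde\nu=\nu\,\mathbb 1\{|a|>H\}.$$
The function $\tilde f$ equals $\phi_H$ on $\Delta_H$ and $f$ elsewhere, so it is nonnegative. Each pair $(\mathbb 1_{\Delta_m},\mathbb 1\{|a|=m+1\})$ satisfies (10), and therefore so does $(\tilde f,\tilde\nu)$. Telescoping gives
$$\tilde f(a)=\sum_{t=1}^{M-a_i}\tilde\nu(a+te_i)\qquad(a_i<M).\tag{12}$$

Summing (12) over all $a$ with $a_i<M$ gives $\sum_aa_i\tilde\nu(a)\le1$. Summing this over $i$ gives $\sum_a\tilde\nu(a)\le n/H$. Next, fix a value of $a_i$ below $M$ and sum (12) over the other coordinates. This shows that the corresponding slice has $\tilde f$-mass at most $n/H$.

For $H\ge N$, the set $\{\min_ia_i<N\}$ thus has $\tilde f$-mass at most $n^2N/H$. Outside this set, $K(\eta a)=K(d\mathbf 1)\le\gamma$.

**Step 4: conclusion.** Put $p_m=u_m|\Delta_m|$, so that $\sum_{m<H}p_m+\sum_a\tilde f(a)=1$. Layer $m+1$ has $|\Delta_m|\,n/(m+1)$ points. Dropping $\tilde\nu$ from (11) gives
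$$z\le\sum_{m<H}p_m\Big(A_m-\lambda\frac{nR}{b_m}\Big)+\gamma\sum_a\tilde f(a)+\big(K(0)-K(d\mathbf 1)\big)\frac{n^2N}H .$$
By (9) and (4), $A_m-\lambda nR/b_m\le\gamma+\varepsilon$. For $H$ large we obtain $z\le\gamma+2\varepsilon$. The guarantee is then at most $V(S)+2\varepsilon$. ∎

## Appendix D: Proof of Theorem 3

Since $F\le k(0)$, we have $V(S)\le k(0)$. The mechanism with $x=q=0$ guarantees $k(0)$, which settles the first case. If $\lambda=0$, letting $b\to0$ in (4) gives $V(S)=k(0)$. So $\lambda>0$ in the second case.

By (4), the total payment $Gr(G)$ is at most $R$. Payments are continuous, and by (A1) large actions are dominated by $0$. An equilibrium therefore exists by Glicksberg's theorem.

The function $\bar K$ is convex and nonincreasing, and hence so is $r$. Inequality (2) with $\varphi(y)=y+\tau$ reads
$$\mathbb E\Big[n\,r(G+\tau)+G\,\frac{r(G+\tau)-r(G)}\tau\Big]\le S.$$
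By convexity, the second term is at least $r(G)-r(0)\ge-r(0)$. Fatou's lemma gives
$$\mathbb E\big[n\,r(G)+G\,r'_+(G)\big]\le S,$$
where $r'_+$ is the right derivative and the second term is $0$ at $G=0$.

For $G>0$, differentiating $G^n\bar K(G)=n\int_0^Gk(t)t^{n-1}dt$ gives $G\bar K'(G)=n(k(G)-\bar K(G))$. Also $\bar K(0)=k(0)$. There are two cases.

- If $\bar K(G)>\gamma$, then $nr+Gr'_+=(k(G)-\gamma)/\lambda$.
- If $\bar K(G)\le\gamma$, then $nr+Gr'_+=0\ge(k(G)-\gamma)/\lambda$, because $k\le\bar K$.

Hence $\mathbb Ek(G)\le\gamma+\lambda S=V(S)$. Optimality follows from Proposition 1. ∎

## Appendix E: Proofs of Corollary 1 and Proposition 2

**Corollary 1.** By Proposition 1, it suffices to show that the guarantee is at most $V(S)$, computed for budget $R$. We may assume that $V(S)$ is finite.

If $d<\infty$, extend $k$ as a constant beyond $D$. Then $K(x)\ge k(\sum_ix_i)$ on $\mathbb R^n_+$. Since $\mathbb E\sum_iY_i=n/(n+1)$, Jensen's inequality and (4) give, for $G>0$,
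$$k(G)\le\bar K\Big(\frac{n+1}nG\Big)\le\gamma+\lambda\,\frac{n^2R}{(n+1)\,G}.$$
By Theorem 1(ii), the fixed-budget rebate with budget $R'$ has equilibria, and each satisfies
$$\mathbb E\frac1G\le\frac S{(n-1)R'}+\frac1{nd}=\frac{(n+1)S}{n^2R}-\frac{n+1}{n^2d}+\frac1{nd}\le\frac{(n+1)S}{n^2R}.$$
Hence $\mathbb Ek(G)\le\gamma+\lambda S=V(S)$.

For sharpness, take $d=\infty$, $k=-G$, and all unit costs equal to $S/n$. The symmetric equilibrium with budget $R'$ has $G=(n-1)R'/S$. It matches the value in Example 3 only if $R'\ge Rn^2/(n^2-1)$. ∎

**Proposition 2.** Fix $0<p'<p$ and let costs be linear and publicly observed. With probability $p'$, every unit cost is $S/(np')>r$. Otherwise all costs are zero. In the first state nobody reduces his demand, and in the second $K\ge K(d\mathbf 1)$. Letting $p'\to p$ gives the bound.

In Examples 1 and 2, $K(0)=\infty$. Finally, respecting the budget means $rnd\le R$. With $R\le Sd$, this forces $p=1$. ∎

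## Appendix F: Proof of Theorem 4

**Part (i).** The existence argument of Appendix B applies with two changes. Note first that (A2) holds with $\theta_i$ a Lipschitz constant of $c_i$, so (8) is available for some finite $S$.

- Payoffs are now only upper semicontinuous and bounded above. The limit profile thus pays at least the limit superior of the equilibrium payoffs, which is the inequality needed.
- The deviation to $0$ is handled by (A2).

In every equilibrium, payoffs are finite, since the action $d$ gives a finite payoff. In particular $G>0$ almost surely.

Because $R+\ell=\ell d/y$, the payoff of user $i$ is $\psi_i(x)-c_i(x_i,\omega)$, where
$$\psi_i(x)=\frac{\ell d}y\cdot\frac{x_i-y}G,\qquad\frac{\partial\psi_i}{\partial x_i}=\frac{\ell d}y\cdot\frac{G+y-x_i}{G^2}.$$
Consider the deviation $x_i\mapsto x_i+\tau(y-x_i)$ with $0<\tau\le1$. By convexity, it raises the cost by at most $\tau(c_i(y)-c_i(x_i))$.

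The function $\psi_i$ is concave in $x_i$. Its difference quotients therefore increase as $\tau\downarrow0$, and the quotient at $\tau=1$ is integrable. Monotone convergence and the equilibrium condition give
$$\mathbb E\sum_i(y-x_i)\frac{\partial\psi_i}{\partial x_i}\le\mathbb E\sum_i\big[c_i(y)-c_i(x_i)\big].$$
The sum on the left equals
$$\frac{\ell d}{yG^2}\Big[G(ny-G)+\sum_i(y-x_i)^2\Big]\ \ge\ \frac{\ell D}G-\frac{\ell d}y.$$
Since $W(x)=\ell-\ell D/G-\sum_ic_i(x_i)$, this proves $\mathbb EW(x)\ge\mathbb EW(y\mathbf 1)$.

**Part (ii).** By (i), in every environment with mean cost $\bar c$, the rebate yields expected welfare at least
$$W^*=-\ell(d-y)/y-n\bar c(y).$$
Now consider the environment in which every user has cost $\bar c$ with certainty. By convexity of $\bar c$ and the choice of $y$, every profile satisfies $W(x)\le W(\frac Gn\mathbf 1)\le W^*$. So no mechanism can guarantee more than $W^*$. ∎
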